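# Attaining the Ex-post Minimum Variance in Real Time: Exact Minimax Risk with High-dimensional High-frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

High-frequency estimators of the minimum variance portfolio are usually evaluated on the period from which they are computed. Their use for investment rests on persistence of covariances or on a forecasting model. This paper asks whether an investor who rebalances costlessly at $n$ equidistant observation times, using only past prices, can match the ex-post minimum risk of the period in progress. The $p$ log-prices form a continuous martingale with bounded average spot variance. The integrated covariance matrix has eigenvalues bounded below and minimum risk $O(1/p)$. Volatility is otherwise arbitrary and may react to observed prices. We find the exact limit of the minimax ratio of expected risk to expected minimum risk, both without noise and with sub-Gaussian noise that is independent across assets and of the past. The limit is one if and only if $p\log p=o(n)$ in the first case and $p^2\log p=o(n)$ in the second. Explicit strategies attain the limit. The thresholds remain the same when the integrated covariance matrix is known to be diagonal.

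**Key Words:** Minimum variance portfolio; High dimension; High frequency; Minimax risk; Online learning.

**JEL Codes:** C44, C55, C58, G11

## 1 Introduction

### 1.1 Background

Let $\Sigma_{ICV}$ be the integrated covariance (ICV) matrix of $p$ assets over a period $[0,1]$. The best fixed portfolio in hindsight, the minimum variance portfolio (MVP), has risk

$$R_{\min}=\min_{w^\top\mathbf 1=1}w^\top\Sigma_{ICV}w=\frac1{\mathbf 1^\top\Sigma_{ICV}^{-1}\mathbf 1}.$$

Diversification typically drives $R_{\min}$ to zero. Cai, Hu, Li and Zheng (2020) therefore judge a portfolio by the ratio of its risk to $R_{\min}$. When $\Sigma_{ICV}^{-1}$ is sparse, they construct a portfolio whose ratio tends to one, with or without microstructure noise. Fan, Li and Yu (2012) give earlier risk bounds under a gross-exposure constraint, and Ding, Li and Zheng (2021) treat factor models.

The portfolio of Cai et al. is available only at time 1, when the period on which it is evaluated has ended. They observe that a portfolio chosen at time 0 cannot in general achieve $R_{\min}$, and they assume instead that consecutive periods have nearly equal ICV matrices. Kim and Oh (2023) replace this assumption by an autoregressive model for the weights. In both approaches, the guarantee for a portfolio that is actually held depends on the future resembling the past.

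High-frequency data offer a further option, which is to trade during the period. This raises two questions. *Can an investor who uses only past prices match the $R_{\min}$ of the current period, with no assumption linking past and future volatility? When this is impossible, exactly how much additional risk must be borne?*

Competition with hindsight goes back to Cover (1991) in the case of growth rates. For variance, Warmuth and Kuzmin (2012) and Yuan and Lamperski (2019) prove regret bounds over the simplex or the unit sphere, with the covariance matrix revealed after each round. The work closest to our upper bounds is the worst-case analysis of the Widrow–Hoff rule by Cesa-Bianchi, Long and Warmuth (1996) and Hassibi, Sayed and Kailath (1996). They obtain sharp bounds for observed squared errors. In our problem the covariances are never revealed, and with noise even the returns are latent. Both features change the answer.

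### 1.2 Main contributions of this paper

Suppose that log-prices are continuous martingales with average spot variance at most $\sigma^2$, that $\Sigma_{ICV}\succeq\delta I$, and that $R_{\min}\le\bar r/p$. In the noisy case, let the noise be sub-Gaussian, independent across assets and of the past, with average variance at most $\omega^2$. Define

$$q(p)=\begin{cases}2\sigma^2\,p\log p/n&\text{without noise},\\[2pt]2\sigma\omega\,p\sqrt{\log p/n}&\text{with noise}.\end{cases}\tag{1.1}$$

Our main result is that if $q(p)\to c\in[0,\infty]$, then

$$\inf_{\text{strategies}}\ \sup_{\text{models}}\ \frac{E(\text{risk incurred})}{E R_{\min}}\ \longrightarrow\ \left(1+2\sqrt{c\Big(\frac1\delta-\frac1{\bar r}\Big)}\right)^{2}.\tag{1.2}$$

This answers both questions. When $q(p)\to0$, the ex-post minimum risk is attainable in real time. No sparsity, persistence or continuity of volatility is needed, and pervasive factors are allowed. At the critical dimension, (1.2) is the exact cost of lacking hindsight.

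We also show that a sparse ICV matrix does not move the threshold. In particular, there are noiseless models with $p\ge n$ and diagonal ICV on which the estimator of Cai et al. is ratio consistent, while the minimax ratio for trading strategies stays above one.

### 1.3 Organization of the paper

Section 2 gives the model, the strategies and their risk bounds. Section 3 gives the matching lower bounds. Section 4 discusses the scope of the results. The Appendix contains the proofs.

## 2 Attaining the Minimum Risk

### 2.1 High-frequency data and trading strategies

On a space with filtration $(\mathcal F_t)$, the log-prices, measured from their known opening values, satisfy

$$dX_t=\Theta_t\,dW_t,\qquad X_0=0,\qquad t\in[0,1].$$

Here $W$ is a $p$-dimensional $(\mathcal F_t)$-Brownian motion and $\Theta$ is adapted and càdlàg. Put $\Sigma_t=\Theta_t\Theta_t^\top$ and $A_t=\int_0^t\Sigma_s\,ds$, so that $\Sigma_{ICV}=A_1$. At the times $t_l=l/n$ we observe

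$$Y_l=X_{t_l}+\varepsilon_l,\qquad l=1,\dots,n.$$

In the noiseless case $\varepsilon_l=0$. Prices and noise are set to zero at nonpositive times. Limits are taken as $n\to\infty$, with $p=p_n\ge2$.

Fix constants $0<\delta<\min(\sigma^2,\bar r)$, $\omega>0$ and $C_\varepsilon\ge\omega^2$.

**Assumptions:**

**A.** Almost surely, $\Sigma_{ICV}\succeq\delta I$ and $R_{\min}\le\bar r/p$.

**B.** Almost surely, $\operatorname{tr}\Sigma_t\le p\sigma^2$ for all $t$.

**C.** In the noisy case, $\varepsilon_l$ is $\mathcal F_{t_l}$-measurable and independent of $\mathcal F_{t_l-}$. Its coordinates are independent and centered, have average variance at most $\omega^2$, and satisfy $E\exp(\theta\varepsilon_l^i)\le\exp(C_\varepsilon\theta^2/2)$ for all real $\theta$.

Let $\mathcal P_n$ be the class of all such models, noiseless or noisy according to context. Assumptions A and B follow from the eigenvalue and volatility bounds of Cai et al., but they also allow eigenvalues of order $p$. Assumption C covers noise that is independent of $X$. It also lets volatility respond to past observed prices.

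A *strategy* holds weights $w_l$, with $w_l^\top\mathbf 1=1$, from $t_{l-1}$ to $t_l$. The vector $w_l$ must be a measurable function of $Y_1,\dots,Y_{l-1}$. The risk incurred is

$$R(w)=\sum_{l=1}^n w_l^\top(A_{t_l}-A_{t_{l-1}})w_l .$$

When finite, $ER(w)$ is the variance of the total return $\sum_lw_l^\top(X_{t_l}-X_{t_{l-1}})$. A strategy can have $R(w)<R_{\min}$, so the aim is to bound $R(w)/R_{\min}$ from above.

Write $|\cdot|$ for the Euclidean norm. Let $e=\mathbf 1/\sqrt p$, and let $\Pi$ be the Euclidean projection onto

$$\mathbb D=\{v:\ v^\top e=0,\ |v|^2\le\bar r/\delta-1\}.$$

For $c>0$, set

$$\kappa=\frac1\delta-\frac1{\bar r},\qquad\gamma=\gamma(c)=1+2\sqrt{c\kappa},\qquad\eta=\frac{\sqrt{\kappa/c}}{\gamma}.$$

### 2.2 High-frequency case with no microstructure noise

Define $\widehat w_l=u_l/\sqrt p$, where

$$u_l=e-\Pi\Big(\eta\sum_{j<l}(Y_j-Y_{j-1})(Y_j-Y_{j-1})^\top u_j\Big).\tag{2.1}$$

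This is the Widrow–Hoff rule in the dual averaging form of Nesterov (2009). It takes $O(p)$ operations per observation.

**Theorem 1.** *Suppose that there is no noise and $\limsup q(p)\le c\in(0,\infty)$. Under Assumptions A and B, strategy (2.1) satisfies*

$$\limsup_n\,\sup_{\mathcal P_n}\frac{ER(\widehat w)}{ER_{\min}}\le\gamma^2,\qquad\limsup_n\,\sup_{\mathcal P_n}E\Big(\frac{R(\widehat w)}{R_{\min}}-1\Big)_+\le\frac{3\bar r}{\delta}\gamma(\gamma-1).\tag{2.2}$$

### 2.3 High-frequency case with microstructure noise

With noise, the main task is to locate the current latent price, including during rare large moves. Suppose that $\limsup q(p)\le c$. Choose integers $N\ge p$ with $q(N)\to c$, and put

$$\Lambda=\log N,\qquad J=\lceil\sqrt\Lambda\,\rceil,\qquad k=\lceil N/\sqrt J\,\rceil,\qquad K=\lceil\sqrt n\,\rceil.$$

For any sequence $(y_l)$, define the triangular smoother

$$(\mathcal Sy)_l=\sum_{i=2}^{2K}\varphi_iy_{l-i},\qquad\varphi_i=\frac{(K-|i-K-1|)_+}{K^2}.$$

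*Step 1: a fast price estimate.* Let $\bar Y_j$ be the average of $Y_l$ over $(j-1)k<l\le jk$. Let $\widehat X_j$ be the orthogonal projection of $\bar Y_j$ onto the affine hull of $\bar Y_{j-J},\dots,\bar Y_{j-1}$. This is pre-averaging (Jacod et al., 2009) with weights chosen by a cross-sectional regression.

*Step 2: use it only when needed.* Put $S_j=(\mathcal SY)_{jk}$. Let $X_j^*=S_j$ if $|\widehat X_j-S_j|\le1/\log J$, and $X_j^*=\widehat X_j$ otherwise. Define $\widetilde X_l$ by linear interpolation between the values $\widetilde X_{(j+2)k}=X_j^*$.

*Step 3: trade.* Define recursively

$$y_l=\sum_{1\le j\le l}u_j^\top(Y_j-Y_{j-1}),\qquad\widetilde y_l=(\mathcal Sy)_l,$$

$$H_l=(\widetilde X_{l+1}-\widetilde X_l)(y_l-\widetilde y_l)+(Y_l-\widetilde X_{l+1})(\widetilde y_{l+1}-\widetilde y_l),$$

$$u_l=e-\Pi\Big(\eta\sum_{j\le l-2}H_j\Big),\qquad\widehat w_l=u_l/\sqrt p.\tag{2.3}$$

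Each of $\widetilde X_l$, $\widetilde y_l$ and $u_l$ depends only on $Y_1,\dots,Y_{l-2}$.

**Theorem 2.** *Suppose that noise is present and $\limsup q(p)\le c\in(0,\infty)$. Under Assumptions A–C, strategy (2.3) satisfies (2.2).*

**Remark 1.** At the critical dimension, the two expressions in (1.1) have the same meaning. Each is the squared radius within which our estimates locate the current latent price, with failure probability about $1/p$. This probability matters because Assumption B allows a portfolio's whole risk to accrue during a fraction $1/p$ of the period.

## 3 The Minimax Risk Ratio

### 3.1 Without sparsity: the exact limit

For $\mathcal Q\subset\mathcal P_n$, let

$$V_n(\mathcal Q)=\inf_w\,\sup_{\mathcal Q}\frac{ER(w)}{ER_{\min}},$$

where the infimum is over all strategies.

**Theorem 3.** *In both the noiseless and the noisy case, if $q(p)\to c\in[0,\infty]$, then*

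$$V_n(\mathcal P_n)\to(1+2\sqrt{c\kappa})^2.$$

*In particular, $V_n(\mathcal P_n)\to1$ if and only if $q(p)\to0$. In that case there are strategies for which also*

$$\sup_{\mathcal P_n}E\big(R(\widehat w)/R_{\min}-1\big)_+\to0.\tag{3.1}$$

**Remark 2.** The factor 2 has no counterpart in the Widrow–Hoff bound for observed squared errors. It appears because the benchmark is latent. In the least favorable models, the true covariation between the assets and the portfolio is about twice the observed covariation, yet its next increment is unpredictable.

**Remark 3.** Suppose that $X$ also has a drift $\Theta_t\lambda_t$ with $\int_0^1|\lambda_t|^2dt\le C$. Girsanov's theorem gives a driftless model $Q\in\mathcal P_n$ such that $P(F)\le\exp(C/2)\,Q(F)^{1/2}$ for every event $F$. Hence, when $q(p)\to0$, we still have $R(\widehat w)/R_{\min}\le1+o_P(1)$.

### 3.2 Assuming sparsity: diagonal ICV matrices

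Fix $\delta<\delta'<\min(\sigma^2,\bar r)$. Let $\mathcal D_n\subset\mathcal P_n$ consist of the models in which $\Sigma_{ICV}$ is almost surely diagonal, with diagonal entries in $\{\delta,\delta'\}$.

**Theorem 4.** *With or without noise, if $\liminf q(p)>0$, then $\liminf V_n(\mathcal D_n)>1$. If $p\ge n$, this remains true when every individual spot variance is required to be at most $\sigma^2$.*

**Remark 4.** Consider the noiseless case with $p\ge n$ and $\log p=o(n)$. The models in the second statement satisfy the assumptions of Theorem 1 of Cai et al., with the sparsest possible precision matrix. Their estimator is ratio consistent at time 1, but no strategy attains $R_{\min}$ uniformly over these models. Sparsity of $\Sigma_{ICV}^{-1}$ alone therefore cannot replace their persistence assumption.

## 4 Conclusion and Discussions

Under Assumptions A–C, rebalancing within the period can replace covariance forecasting exactly when $q(p)\to0$. Beyond that range, (1.2) gives the unavoidable loss.

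The results are asymptotic and concern the worst case. They assume synchronous observations, known class constants and no transaction costs. The least favorable models have rapidly changing volatility that reacts to past prices, including noisy ones. Our upper bounds also cover the narrower classes in which volatility is independent of $W$, or the noise is independent of the entire price path. We do not claim that the constants or the logarithms are optimal for those classes.

## REFERENCES

Cai, T. T., Hu, J., Li, Y., and Zheng, X. (2020), "High-dimensional minimum variance portfolio estimation based on high-frequency data," *Journal of Econometrics*, 214, 482–494. Numbering refers to the January 2018 version.

Cesa-Bianchi, N., Long, P. M., and Warmuth, M. K. (1996), "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Transactions on Neural Networks*, 7, 604–619.

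Cover, T. M. (1991), "Universal portfolios," *Mathematical Finance*, 1, 1–29.

Ding, Y., Li, Y., and Zheng, X. (2021), "High dimensional minimum variance portfolio estimation under statistical factor models," *Journal of Econometrics*, 222, 502–515.

Fan, J., Li, Y., and Yu, K. (2012), "Vast volatility matrix estimation using high-frequency data for portfolio selection," *Journal of the American Statistical Association*, 107, 412–428.

Hassibi, B., Sayed, A. H., and Kailath, T. (1996), "$H^\infty$ optimality of the LMS algorithm," *IEEE Transactions on Signal Processing*, 44, 267–280.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., and Vetter, M. (2009), "Microstructure noise in the continuous case: the pre-averaging approach," *Stochastic Processes and their Applications*, 119, 2249–2276.

Kallenberg, O. and Sztencel, R. (1991), "Some dimension-free features of vector-valued martingales," *Probability Theory and Related Fields*, 88, 215–247.

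Kim, D. and Oh, M. (2023), "Dynamic realized minimum variance portfolio models," arXiv:2310.13511.

Nesterov, Y. (2009), "Primal-dual subgradient methods for convex problems," *Mathematical Programming*, 120, 221–259.

Schalkwijk, J. P. M. and Kailath, T. (1966), "A coding scheme for additive noise channels with feedback, I," *IEEE Transactions on Information Theory*, 12, 172–182.

Tropp, J. A. (2012), "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Warmuth, M. K. and Kuzmin, D. (2012), "Online variance minimization," *Machine Learning*, 87, 1–32.

Yuan, J. and Lamperski, A. (2019), "Online adaptive principal component analysis and its extensions," arXiv:1901.07687.

## A Appendix: Proofs

Constants $C$ and terms $o(\cdot)$ are uniform over $\mathcal P_n$. For a strategy $w$, write $u_t=u_l=\sqrt p\,w_l$ on $[t_{l-1},t_l)$, and put

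$$r_t=u_t^\top\Sigma_tu_t,\qquad L=\int_0^1r_t\,dt=pR(w),\qquad L^*=pR_{\min},\qquad T_t=\int_0^t\Sigma_su_s\,ds.$$

Until Section A.3, take $N\ge p$ with $q(N)\to c\in(0,\infty)$, and let $\Lambda=\log N\asymp\log n$. Our strategies have bounded $|u_t|$, so

$$|\Sigma_tu_t|^2\le N\sigma^2r_t,\qquad r_t\le CN.\tag{A.1}$$

**Proposition 1.** *Suppose that $u_t=e-\Pi\big(\eta(T_t+M_t-B_t)\big)$, where $M$ is a square-integrable martingale with $M_0=0$, and*

$$E|M_1|^2\le c\,EL+o(1+EL),\qquad E\int_0^1|B_t|\sqrt{Nr_t}\,dt=o(1+EL).\tag{A.2}$$

*Then (2.2) holds.*

*Proof.* Write $\sqrt p$ times the ex-post MVP as $u^*=e-v^*$. Since $\delta|u^*|^2\le L^*\le\bar r$, we have $L^*\ge\delta$ and

$$|v^*|^2\le L^*/\delta-1\le\kappa L^*.$$

In particular $v^*\in\mathbb D$.

Let $\Psi(g)=\max_{v\in\mathbb D}\{v^\top g-|v|^2/(2\eta)\}$. Its gradient is $\Pi(\eta g)$, which is $\eta$-Lipschitz. Put $G=T+M$. Itô's formula, applied to mollifications of $\Psi$, gives

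$$v^{*\top}G_1-\frac{|v^*|^2}{2\eta}\le\Psi(G_1)\le\int_0^1\nabla\Psi(G_{t-})^\top dG_t+\frac\eta2\operatorname{tr}[M]_1.$$

Now $|\nabla\Psi(G_t)-(e-u_t)|\le\eta|B_t|$, and $u^{*\top}T_1\le\sqrt{LL^*}$ by the Cauchy–Schwarz inequality. Hence

$$\begin{aligned}L-\sqrt{LL^*}\le{}&\frac{|v^*|^2}{2\eta}+|v^*||M_1|+\frac\eta2\operatorname{tr}[M]_1\\&+\int_0^1\nabla\Psi(G_{t-})^\top dM_t+\eta\sigma\int_0^1|B_t|\sqrt{Nr_t}\,dt.\end{aligned}\tag{A.3}$$

Put $x=\sqrt{c\kappa}$ and $z^2=EL/EL^*$. Taking expectations and dividing by $EL^*\in[\delta,\bar r]$ yields

$$\Big(1-\frac{x}{2\gamma}\Big)z^2-(1+x)z-\frac{x\gamma}2\le o(1+z^2).$$

The quadratic has a positive leading coefficient, and its only positive root is $1+2x=\gamma$. This proves the first bound in (2.2).

It follows that $E|M_1|^2\le c\gamma^2\bar r+o(1)$. The stochastic integral in (A.3) has second moment at most $\kappa\bar r\,E|M_1|^2$. The right side of (A.3) therefore has expected absolute value at most $3\bar rx\gamma+o(1)$. The second bound in (2.2) follows from $(L-L^*)_+\le2(L-\sqrt{LL^*})_+$ and $L^*\ge\delta$. □

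The next inequality is of the type proved by Kallenberg and Sztencel (1991).

**Lemma 1.** *For $h,x>0$,*

$$P\Big(\sup_{s\le t\le s+h}|X_t-X_s|\ge x\ \Big|\ \mathcal F_s\Big)\le2\exp\Big(-\frac{x^2}{2N\sigma^2h}\Big).$$

*Proof.* The Hessian of $\cosh(\lambda|z|)$ is at most $\lambda^2\cosh(\lambda|z|)I$. Thus $\cosh(\lambda|X_t-X_s|)\exp\{-\lambda^2N\sigma^2(t-s)/2\}$ is a supermartingale. Apply the maximal inequality with $\lambda=x/(N\sigma^2h)$. □

**Lemma 2.** *Let $Z$ and $\zeta$ be adapted càdlàg processes in $\mathbb R^p$ and $\mathbb R$. Suppose that*

$$\sup_tE\big[|Z_t|^2\,1\{|Z_t|^2>c'\}\big]=o(1/N)\quad\text{for every }c'>c,\tag{A.4}$$

$$N\,E\int_0^1\zeta_t^2\,dt=o(1+EL).\tag{A.5}$$

*Then (A.2) holds for the martingale $M^c=\int Z\,u^\top dX+\int\zeta\,dX$ and for $B=Z\zeta$.*

*Proof.* By (A.1) and (A.4), $E\int|Z|^2r\,dt\le c'EL+o(1)$ for every $c'>c$. The Itô isometry and Minkowski's inequality give

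$$(E|M_1^c|^2)^{1/2}\le\Big(E\int|Z|^2r\,dt\Big)^{1/2}+\Big(N\sigma^2E\int\zeta^2dt\Big)^{1/2}.$$

This proves the first bound. By the Cauchy–Schwarz inequality, $\sigma E\int|Z\zeta|\sqrt{Nr}\,dt$ is at most the product of the same two terms. □

### A.1 Proof of Theorem 1

For $t\in[t_{l-1},t_l)$, let $Z_t=X_t-X_{t_{l-1}}$ and $\zeta_t=u_l^\top Z_t$. By the product rule, the sum in (2.1) equals $T_t+M_t^c-Z_t\zeta_t$.

Lemma 1 gives $P(|Z_t|^2>x)\le2N^{-x/q(N)}$, which implies (A.4). The Itô isometry gives $NE\int\zeta^2dt\le(N/n)EL$, which implies (A.5). Lemma 2 and Proposition 1 complete the proof. □

### A.2 Proof of Theorem 2

In this subsection $N\asymp\sqrt{n/\Lambda}$. We need three lemmas.

**Lemma 3.** *Let $y_l=x_l+\xi_l$, where $(x_l)$ is a scalar or vector martingale and the $\xi_l$ are orthogonal with $E|\xi_l|^2\le V$. Suppose that both sequences vanish for $l\le0$. Then*

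$$\sum_{l\le n}E|x_l-(\mathcal Sy)_l|^2\le C\sqrt n\,(E|x_n|^2+V),\qquad\sum_{l\le n}E|(\mathcal Sy)_{l+1}-(\mathcal Sy)_l|^2\le\frac{C}{\sqrt n}(E|x_n|^2+V).$$

*Proof.* Bound the contributions of $x$ and $\xi$ separately, using orthogonality within each. We have $\sum\varphi_i=1$, $\sum\varphi_i^2\le1/K$ and $\sum(\varphi_{i+1}-\varphi_i)^2\le2/K^3$. The contributions to the first sum are at most $2KE|x_n|^2$ and $nV/K$. Those to the second are at most $E|x_n|^2/K$ and $2nV/K^3$. □

**Lemma 4.** *Suppose that nonnegative numbers satisfy $\rho_1\le C$, $\sum_{i\le J}\mu_i^2\le C/J$, and*

$$\rho_{i+1}\le\frac{\rho_i}{\sqrt{1+\rho_i^2}}+f_i,\qquad f_i=\big(1+\min(\rho_i^2,1)\big)\mu_{i+1}+J^{-2},\qquad1\le i<J.$$

*Then $\rho_J^4\le2\sum_i\mu_i^2+O(J^{-5/4})$.*

*Proof.* The function $\psi(\rho)=\rho-\rho/\sqrt{1+\rho^2}$ is increasing and equals $\rho^3/2+O(\rho^5)$ near zero. The recursion reads

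$$\rho_{i+1}-\rho_i+\psi(\rho_i)\le f_i.$$

We have $\sum f_i^2\le C/J$. Hence $\sum f_i\le C$ and $\bar f:=\max f_i\le CJ^{-1/2}$. Summing the recursion gives $\sum_{i<J}\psi(\rho_i)\le C$, so $\rho_{i_0}\le CJ^{-1/3}$ for some $i_0<J$.

Let $\Phi(\rho)=4\int_0^{(\rho-\bar f)_+}\psi$. If $\rho_{i+1}>\rho_i$, then, because $\rho_{i+1}-\bar f\le\rho_i$,

$$\Phi(\rho_{i+1})-\Phi(\rho_i)\le4(\rho_{i+1}-\rho_i)\psi(\rho_i)\le f_i^2.$$

Otherwise $\Phi$ does not increase. Thus $\Phi(\rho_i)\le CJ^{-4/3}+\sum_{j\ge i_0}f_j^2$ for all $i\ge i_0$.

This first gives $\rho_i\le CJ^{-1/4}$ for $i\ge i_0$. The definition of $f_j$ then gives $\sum_{j\ge i_0}f_j^2\le\sum\mu_j^2+CJ^{-3/2}$. Finally, $\Phi(\rho)=\rho^4/2+O(J^{-5/4})$ when $\rho\le CJ^{-1/4}$. □

Let $Z_t=X_t-\widetilde X_l$ on $[t_{l-1},t_l)$, and put $a_l=\widetilde X_{l+1}-\widetilde X_l$.

Since $|\widehat X_j-\bar Y_j|\le|\bar Y_{j-1}-\bar Y_j|$ and $u$ is bounded, every variable in Steps 1–3 has eighth moment bounded by a fixed power of $n$. We may therefore fix $a_0$ so large that an event of probability $n^{-a_0}$ contributes $o(1/n)$ to each expectation below in which we split on such an event.

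**Lemma 5.** *There is an event $\Omega_n$, of probability at least $1-n^{-a_0}$, on which $\sup_t|Z_t|\le C$ and $\max_l|a_l|\le C/k$. Moreover, (A.4) holds and $E\sum_l|a_l|^2\to0$.*

*Proof.* Let $m_j$ be the supremum of $|X_t-X_{t_{(j-1)k}}|$ over block $j$, with $X$ frozen after time 1. Let $\bar\varepsilon_j$ be the average noise in that block. Put

$$\nu^2=\frac{N\omega^2}k\asymp\sqrt J,\qquad\tau=N^{-1/4},\qquad\mathcal E_j=\frac{n}{2N\sigma^2k}\sum_{i=j-J}^jm_i^2.$$

Lemma 1 and successive conditioning show that, for every $\theta\in(0,1)$,

$$P(\mathcal E_j>x)\le C_\theta^{J+1}\exp(-\theta x).\tag{A.6}$$

For any $\mathcal F_{t_{(j-1)k}}$-measurable vector $z$, Bernstein's inequality and the sub-Gaussian bound give

$$|\bar\varepsilon_j|^2\le(1+\tau)\nu^2,\qquad|z^\top\bar\varepsilon_j|\le\tau\nu|z|,\tag{A.7}$$

except with probability $C\exp(-\sqrt N/C)$.

Let $\Omega_n$ be the event that all $\mathcal E_j\le C\Lambda$ and that (A.7) holds for the $O(nJ)$ vectors $z$ used below. For $C$ large it has the required probability. On $\Omega_n$, every window satisfies $\sum_{i=j-J}^jm_i^2\le CJ^{-1/2}$.

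*Accuracy of the fast estimate.* Fix $j$, and relabel blocks $j-J,\dots,j$ as $1,\dots,J+1$. Let $P_i$ be the point of the affine hull of $\bar Y_1,\dots,\bar Y_i$ nearest to the latent price at the end of block $i$. Let $z_i$ be that price minus $P_i$. Put $\rho_i=|z_i|/\nu$ and $\mu_i=m_i/\nu$.

For $\theta\in[0,1]$, the point $(1-\theta)P_i+\theta\bar Y_{i+1}$ lies in the next hull. Therefore

$$|z_{i+1}|\le(1+\theta)m_{i+1}+|(1-\theta)z_i-\theta\bar\varepsilon_{i+1}|.$$

By (A.7), the square of the last term is at most $(1+2\tau)\nu^2\{(1-\theta)^2\rho_i^2+\theta^2\}$. Take $\theta=\rho_i^2/(1+\rho_i^2)$. Since $\tau\le J^{-2}$ for large $n$, we obtain the recursion of Lemma 4. Also $\rho_1\le1+\tau+2\mu_1$ and $\sum\mu_i^2\le C/J$. That lemma gives

$$|z_J|^4\le2\nu^2\sum_im_i^2+CJ^{-1/4}.$$

Apply (A.7) to an orthonormal basis of the directions of the last hull. The error of $\widehat X_j$ at the end of its block is then at most $|z_J|+2m_{J+1}+\sqrt J\tau\nu$. In the original labels, on $\Omega_n$,

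$$|\widehat X_j-X_{t_{jk}}|^4\le q(N)^2\,\mathcal E_j/\Lambda+CJ^{-1/4}.\tag{A.8}$$

By construction $|X_j^*-\widehat X_j|\le1/\log J$. Thus, on $\Omega_n$ and for $t_{(j+1)k}\le t<t_{(j+2)k}$,

$$|Z_t|\le\max_{i\in\{j-1,j\}}|\widehat X_i-X_{t_{ik}}|+o(1).$$

Similarly $|X_j^*-X_{j-1}^*|\le C$. This proves the first assertion.

For $c'>c$, combine these bounds with (A.6), taking $\theta$ close to one. Since $J=o(\Lambda)$, we get $P(\Omega_n,\ |Z_t|^2>c')=o(1/N)$. This proves (A.4).

*Smoothness.* Lemma 1 and Assumption C show that, for every fixed $r$, the $L^r$ norm of $|S_j-X_{t_{jk}}|$ is at most $C_r(N/\sqrt n)^{1/2}\asymp\Lambda^{-1/4}$. By (A.6) and (A.8),

$$P\Big(|\widehat X_j-X_{t_{jk}}|>\frac1{2\log J}\Big)\le C^J\exp\Big(-\frac{\Lambda}{C(\log J)^4}\Big)+n^{-a_0}.$$

So $P(X_j^*\ne S_j)$ decays faster than every power of $\Lambda$. The fourth moment of $|\widehat X_j-S_j|$ is bounded, and hence $E|X_j^*-S_j|^2=O(\Lambda^{-2})$. Lemma 3 and $n/k^2\asymp\Lambda^{3/2}$ now give

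$$E\sum_l|a_l|^2\le\frac1k\sum_jE|X_j^*-X_{j-1}^*|^2\le\frac{CN}{\sqrt n}+\frac{Cn}{k^2\Lambda^2}\to0.\qquad\square$$

*Proof of Theorem 2.* Write $g_l=\widetilde y_{l+1}-\widetilde y_l$ and $d_l=u_{l+1}-u_l$. These, together with $a_l$, are known at time $t_{l-1}$. Define the martingale

$$x_t=\int_0^tu_s^\top dX_s-\sum_{t_l\le t}d_l^\top\varepsilon_l.$$

Summation by parts gives $y_l=x_{t_l-}+u_l^\top\varepsilon_l$. Let $\zeta_t=x_t-\widetilde y_l$ on $[t_{l-1},t_l)$. Then

$$H_l=a_l(\zeta_{t_l-}+u_l^\top\varepsilon_l)+g_l(Z_{t_l}+\varepsilon_l).\tag{A.9}$$

The jump of $Z\zeta$ at $t_l$ is $-a_l\zeta_{t_l-}-Z_{t_l}(g_l+d_l^\top\varepsilon_l)$. Adding it to $H_l$ leaves the martingale difference

$$\xi_l=a_l\,u_l^\top\varepsilon_l+g_l\varepsilon_l-Z_{t_l}\,d_l^\top\varepsilon_l.$$

By the product rule, for $t\in[t_{l-1},t_l)$,

$$\sum_{j\le l-2}H_j=T_t+M_t-B_t,\qquad M_t=M_t^c+\sum_{t_j\le t}\xi_j,\qquad B_t=Z_t\zeta_t+H_{l-1}.$$

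It remains to check (A.2).

Let $Q=1+EL+E\sum|d_l|^2$, which is finite. Lemma 3 gives

$$E\sum\zeta_{t_l-}^2\le C\sqrt n\,Q,\qquad E\sum g_l^2\le CQ/\sqrt n.$$

By (A.9) and Lemma 5,

$$E\sum|H_l|^2\le C\Big(\frac{\sqrt n}{k^2}+\frac N{\sqrt n}\Big)Q+o(1)=o(Q).$$

Since $|d_l|\le\eta|H_{l-1}|$, it follows that $Q\le2(1+EL)$ for large $n$. Using Lemma 5 again,

$$E\sum|\xi_l|^2\le C\,E\sum\big(|a_l|^2+Ng_l^2+|Z_{t_l}|^2|d_l|^2\big)=o(1+EL).$$

Between observation times $\zeta$ is a martingale. Hence $NE\int\zeta^2dt\le(N/n)E\sum\zeta_{t_l-}^2$, which proves (A.5). Lemma 2 therefore controls $M^c$ and $Z\zeta$.

Finally, the term $H_{l-1}$ in $B$ contributes at most $\{(N/n)E\sum|H_l|^2\}^{1/2}(EL)^{1/2}=o(1+EL)$. So (A.2) holds, and Proposition 1 applies. □

### A.3 Proof of Theorem 3

From now on $N\le p-1$, $q(N)\to c\in(0,\infty)$ and $\Lambda=\log N$. The next proposition constructs a short initial period in which no strategy can hedge, although a hedge exists in hindsight. The construction repeatedly rescales the observer's estimation error, an idea from the feedback code of Schalkwijk and Kailath (1966).

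**Proposition 2.** *Fix $0<b<\sqrt c$ and $L_0>0$. In the noisy case take $\varepsilon_l\sim\mathcal N(0,\omega^2I)$. There are deterministic times $t_*\to0$, a price process on $[0,t_*]$, and an $\mathcal F_{t_*}$-measurable vector $v$, uniform on the unit sphere of $e^\perp$, with the following properties.*

*(a) With probability tending to one, $\operatorname{tr}\Sigma_t\le N\sigma^2$ for all $t\le t_*$. If $p\ge n$, the same holds for the bound $\max_i\Sigma_t^{ii}\le C_0\sigma^2N\log p/p$, with $C_0$ absolute.*

*(b) The accumulated covariance satisfies*

$$A_{t_*}\preceq L_0\,ee^\top-2b\sqrt{L_0}\,(ev^\top+ve^\top)+4b^2(I-ee^\top)+o_P(1)I.$$

*(c) If $P(F_n)\to1$, then $E\big[1_{F_n}\int_0^{t_*}r_t\,dt\big]\ge L_0-o(1)$, uniformly over strategies.*

*Proof.* **Step 1: conventions.** Choose $b_1>b$ and $\sigma_1<\sigma$ with $\sigma b_1<\sigma_1\sqrt c$. Let $\mathbb V$ be a uniformly random $N$-dimensional subspace of $e^\perp$. A vector *has precision $\iota$* if it is centered Gaussian on $\mathbb V$ with covariance $\iota^{-1}I_{\mathbb V}$. The subspace and all auxiliary Gaussian vectors are drawn at time 0, independently of $W$ and the noise. All price moves are driven by the first coordinate $W^1$.

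Time is divided into slots. Each slot has a masking phase followed by a burst phase. We introduce an observer who knows more than the investor. This observer starts with $\mathcal H_0=\sigma(\mathbb V,W^1)$, which includes the future of $W^1$. The field $\mathcal H_l$ adds $Y_1,\dots,Y_l$, the latent prices at the ends of completed slots, and the artificial measurements described below.

Given $\mathcal H_0$, the construction is linear and Gaussian. The conditional means that it uses involve only the past of $W^1$, so the volatility is adapted. Observing $\theta U$ plus independent noise of precision $\iota$ adds $\theta^2\iota$ to the conditional precision of $U$. An artificial measurement can thus raise a conditional precision to any larger prescribed value.

A *push* by a vector $V$, over a time of length $h$, means $dX=V\,d\beta$. Here $\beta$ starts at zero, is driven by $W^1$ with variance rate $N\sigma_1^2/E|V|^2$, and is stopped at $\pm1$. The push *succeeds* if $\beta$ ends at $1$. Success is $\mathcal H_0$-measurable. By symmetry and the Gaussian tail estimate, its probability is at least

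$$\exp\Big\{-(1+o(1))\frac{E|V|^2}{2N\sigma_1^2h}\Big\}\tag{A.10}$$

when the fraction diverges. After a failed push, the price is constant for the rest of the slot.

**Step 2: masks.** We construct a masking phase that succeeds with probability at least $N^{-1+2\epsilon}$, for some fixed $\epsilon>0$. On success, the price at its end equals a vector known to the observer plus an error $U$ of conditional precision at most $N/b_1^2$.

*Without noise,* a slot is one sampling interval, and its last fraction $1/\Lambda$ is the burst phase. The mask is one push by a fresh vector of precision $N/b_1^2$. The fraction in (A.10) is asymptotic to $\Lambda\sigma^2b_1^2/(\sigma_1^2c)$. The coefficient of $\Lambda$ is below one, as required.

*With noise,* fix a large integer $i_0$. Put $k=\lfloor N\omega^2/(i_0b_1^2)\rfloor$ and $\iota=k/\omega^2$. Make successive pushes of $k$ sampling intervals each, indexed by $i=i_0^3,\,i_0^3-1,\dots,i_0$. The first is by a fresh vector $U'$ of precision $(i_0^3-1)\iota$. Before each later push $i$, the observer's price error $U$ will have precision $(i+1)\iota$. We then push by $U'-U$, where

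$$U'=\sqrt{(i+1)/(i-1)}\;U.$$

During push $i$, each observation has the form known vector $+\,\theta_lU'+\varepsilon_l$, with $\theta_l$ known and $|\theta_l|\le1$. These observations add at most $\iota$ to the precision $(i-1)\iota$ of $U'$. An artificial measurement makes the addition exactly $\iota$. On success, the new price error has precision $i\iota$, which continues the induction. The final precision is $i_0\iota\le N/b_1^2$.

The expected squared lengths of the pushes sum to $(N/\iota)\chi$, where

$$\chi=\frac1{i_0^3-1}+\sum_{i=i_0}^{i_0^3-1}\big((i-1)^{-1/2}-(i+1)^{-1/2}\big)^2.$$

As $i_0\to\infty$, we have $2i_0^2\chi\to1$. The fractions in (A.10) sum to

$$\frac{n\omega^2\chi}{2\sigma_1^2k^2}\sim2i_0^2\chi\,\frac{\sigma^2b_1^4}{\sigma_1^2c^2}\,\Lambda.$$

For $i_0$ large, the coefficient of $\Lambda$ is again below one. The burst phase lasts $\lceil N/\Lambda\rceil$ sampling intervals.

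In both cases a slot has length $\asymp1/(N\Lambda)$, and its burst phase has length $\asymp1/(N\Lambda^2)$. Run $\lceil N^{1-\epsilon}\rceil$ slots. Their total length is $t_*=O(N^{-\epsilon})$.

**Step 3: bursts.** Set

$$s=\Lambda^{-2},\qquad m=\lceil s^{-3}\rceil,\qquad a=\sqrt{L_0/m}.$$

A burst follows each of the first $m$ successful masks. In all other burst phases the price is constant. The number of successes is binomial with mean at least $N^\epsilon$, so all $m$ bursts occur with probability tending to one.

Burst $j$ uses a vector $h_j$ that, given the observer's information, has precision $N/(s^2b^2)$ and is independent of the mask error $U$. The vector $h_1$ is fresh. In the part of sampling interval $l$ that belongs to this burst, set

$$dX=(ae-z_l)\,d\beta,\qquad z_l=h_j-E(h_j\mid\mathcal H_{l-1}).$$

Here $\beta$ starts at zero and is stopped at $\pm1$. Its variance rate is $\Lambda$ divided by the length of the phase. Its total quadratic variation $\tau_j$ is the exit time of a standard Brownian motion from $(-1,1)$, capped at $\Lambda$. The $\tau_j$ are i.i.d., have bounded moments, and satisfy $1\ge E\tau_j\to1$.

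After known terms are removed, the latent price at the end of the slot reveals $U-\beta_{\rm end}h_j$. Each noisy observation in the burst then reveals $(\beta_{\rm end}-\beta_{t_l})h_j+\varepsilon_l$. Together these add at most $N/b_1^2+O(N/\Lambda)\le N/b^2$ to the precision of $h_j$.

At the end of the slot, raise the addition to exactly $N/b^2$. The information obtained is equivalent to observing $h_j+\xi_j$, where $\xi_j$ is independent of $h_1,\dots,h_j$ and has precision $N/b^2$. Define $h_{j+1}$ as $\sqrt{1+s^2}$ times the remaining estimation error:

$$h_{j+1}=\frac{h_j-s^2\xi_j}{\sqrt{1+s^2}}.$$

Given the observer's information, this vector again has precision $N/(s^2b^2)$. Given $\mathcal H_0$ alone, $(h_j)$ is a stationary Gaussian autoregression with coefficient $\varrho=(1+s^2)^{-1/2}$.

**Step 4: proof of (a).** There are at most $2n$ vectors $V$ and $z_l$. By chi-square concentration, with probability tending to one they all satisfy $|V|^2\le(\sigma/\sigma_1)^2E|V|^2$ and $|z_l|^2\le2s^2b^2$. The spot trace is then at most $N\sigma^2$ during pushes, and at most $Cs^2N\Lambda^3=o(N)$ during bursts.

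Each of these vectors has a direction uniform on the sphere of $e^\perp$. With probability at least $1-p^{-2}$, all squared coordinates of such a direction are at most $C\log p/p$, with $C$ absolute. When $p\ge n$, a union bound gives the second claim.

**Step 5: proof of (b).** We use the matrix Chernoff bound of Tropp (2012). For independent positive semidefinite $N\times N$ matrices of norm at most $B$, whose expected sum has norm at most $\mu$, it states that

$$P(\|\text{sum}\|\ge x)\le N(3\mu/x)^{x/B},\qquad x\ge3\mu.$$

Given $\mathbb V$, the covariance matrices accumulated in the masking phases are independent, with laws invariant under rotations of $\mathbb V$. Replace any of them by zero if its phase violates the trace bound. With probability tending to one, nothing is replaced. We can then take $B=C/\Lambda$ and $\mu=\sigma^2t_*=O(N^{-\epsilon})$. So the masks contribute $o_P(1)$ in operator norm.

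Now condition on all $m$ bursts occurring. Given $\mathcal H_0$, the mean square of $z_l-h_j$ during burst $j$ is at most $s^4b^2$. The integral of $|z_l-h_j|^2\,d\langle\beta\rangle$ over all bursts therefore has mean at most $ms^4b^2\to0$. By Minkowski's inequality, it suffices to prove (b) for

$$\sum_j\tau_j(ae-h_j)(ae-h_j)^\top=a^2\sum_j\tau_j\,ee^\top-a(eS^\top+Se^\top)+Q,\tag{A.11}$$

where $S=\sum\tau_jh_j$ and $Q=\sum\tau_jh_jh_j^\top$.

By Chebyshev's inequality and a union bound, with probability tending to one,

$$h_i^\top h_j=s^2b^2\big(\varrho^{|i-j|}+O(N^{-1/3})\big)\quad\text{for all }i,j\le m.$$

Consider the sums $\pi_i=s^2\sum_j\varrho^{|i-j|}\tau_j$. Their means are at most $s^2(1+\varrho)/(1-\varrho)\to4$. The means tend to 4 uniformly over indices at distance at least $s^{-5/2}=o(m)$ from both ends. Their fourth central moments are $O(s^4)$, and $ms^4\to0$. Hence $\max_i|\pi_i-E\pi_i|=o_P(1)$. It follows that

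$$\|Q\|\le\max_i\sum_j\tau_j|h_i^\top h_j|\le4b^2+o_P(1),\qquad|S|^2=4b^2m\,(1+o_P(1)).$$

Take $v=S/|S|$, or $v=h_1/|h_1|$ if fewer than $m$ bursts occur. By rotational invariance, $v$ is uniform on the sphere of $e^\perp$. We have $Qe=0$, while $a^2\sum\tau_j\to L_0$ and $a|S|\to2b\sqrt{L_0}$ in probability. Substitution in (A.11) proves (b).

**Step 6: proof of (c).** Let $\Delta_l$ be the quadratic variation of the burst driver $\beta$ in sampling interval $l$. It is $\mathcal H_0$-measurable. Since $u_l^\top e=1$,

$$\int_0^{t_*}r_t\,dt\ge\sum_l\Delta_l(a-u_l^\top z_l)^2.$$

The holding $u_l$ is $\mathcal H_{l-1}$-measurable. Given that field, $a-u_l^\top z_l$ is Gaussian with mean $a$. Every Gaussian variable $G$ satisfies $EG^4\le3(EG^2)^2$, so the Cauchy–Schwarz inequality gives

$$E\big[1_{F_n}(a-u_l^\top z_l)^2\mid\mathcal H_{l-1}\big]\ge a^2\Big(1-\sqrt{3P(F_n^c\mid\mathcal H_{l-1})}\Big).$$

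By Jensen's inequality, the expectation in (c) is at least

$$E\Big[a^2\sum_l\Delta_l\,\Big(1-\sqrt{3P(F_n^c\mid\mathcal H_0)}\Big)\Big].$$

This tends to $L_0$, because $a^2\sum\Delta_l\to L_0$ in $L^2$. □

*Proof of Theorem 3.* **Lower bound.** Suppose that $\liminf q(p)\ge c\in(0,\infty)$, and choose $N\le p-1$ with $q(N)\to c$. Fix $\delta<r_1<\bar r$ and $0<b<\sqrt c$. Apply Proposition 2 with

$$D=\sqrt{r_1/\delta-1},\qquad\sqrt{L_0}=\sqrt{r_1}+2bD.$$

Let

$$\phi(A)=\min\{u^\top Au:\ u^\top e=1,\ |u|^2\le r_1/\delta\}.$$

Evaluating (b) at $u=e+Dv$ gives

$$\phi(A_{t_*})\le(\sqrt{L_0}-2bD)^2+o_P(1)=r_1+o_P(1).$$

We now turn this process into a member of $\mathcal P_n$. Freeze the price until $t_*$ as soon as the spot trace would exceed $N\sigma^2$ or $\phi(A_t)$ reaches $\bar r$. The map $t\mapsto\phi(A_t)$ is continuous and nondecreasing. So the event $F_n$ that no freezing occurs has probability tending to one.

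Let $A$ be the covariance accumulated by time $t_*$. It always satisfies $\phi(A)\le\bar r$. Let $u$ be the minimizer of least norm in $\phi(A)$, and put

$$\hat u=u/|u|,\qquad P_\perp=I-\hat u\hat u^\top,\qquad g=P_\perp A\hat u,\qquad\alpha=\bar r/|u|^2.$$

Then $\hat u^\top A\hat u\le\alpha$ and $\delta\bar r/r_1\le\alpha\le\bar r$. On $[t_*,1]$, use the constant spot covariance $\Gamma/(1-t_*)$, where

$$\Gamma=(\alpha-\hat u^\top A\hat u)\,\hat u\hat u^\top+\delta P_\perp+\frac{gg^\top}{\alpha-\delta}.$$

Since $|g|^2\le\alpha\operatorname{tr}A=o(p)$, we have $\operatorname{tr}\Gamma\le\delta p+o(p)$. Assumption B therefore holds for large $n$. Moreover,

$$A+\Gamma-\delta I=(\alpha-\delta)\Big(\hat u+\frac g{\alpha-\delta}\Big)\Big(\hat u+\frac g{\alpha-\delta}\Big)^{\!\top}+P_\perp AP_\perp\succeq0,$$

and $u^\top(A+\Gamma)u=\bar r$. So Assumption A holds as well.

On $F_n$, this model agrees with that of Proposition 2 up to time $t_*$. By (c), every strategy has $EL\ge L_0-o(1)$, whereas $EL^*\le\bar r$. Letting $r_1\uparrow\bar r$ and $b\uparrow\sqrt c$ gives

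$$\liminf V_n(\mathcal P_n)\ge(1+2\sqrt{c\kappa})^2.\tag{A.12}$$

**Conclusion.** For $0<c<\infty$, combine (A.12) with Theorems 1 and 2. If $q(p)\to\infty$, then (A.12) holds for every finite $c$.

If $q(p)\to0$, then (2.2) holds for every fixed $c>0$. Letting $c$ decrease to zero sufficiently slowly gives (3.1) and $\limsup V_n(\mathcal P_n)\le1$. The model $\Sigma_t\equiv\delta I$ shows that $V_n(\mathcal P_n)\ge1$.

Finally, if $q(p)$ does not tend to zero, (A.12) applies along a subsequence. □

### A.4 Proof of Theorem 4

Choose a finite $c$ with $0<c\le\liminf q(p)$, and $N\le p-1$ with $q(N)\to c$. Put

$$\alpha=\frac12\Big(\frac1\delta+\frac1{\delta'}\Big),\qquad\theta=\frac12\Big(\frac1\delta-\frac1{\delta'}\Big).$$

Apply Proposition 2 with a small $b$ and $L_0=(1+b\theta/\sqrt\alpha)/\alpha$. Writing $f=\sqrt{L_0}\,e-2bv$, part (b) implies

$$A_{t_*}\preceq ff^\top+(4b^2+o_P(1))I.$$

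Let $D_v$ be the diagonal matrix whose inverse has entries $\alpha+\theta\operatorname{sign}(v_i)$. Its diagonal entries lie in $\{\delta,\delta'\}$. Represent $v$ as a standard Gaussian vector, projected onto $e^\perp$ and normalized. The law of large numbers then gives

$$e^\top D_v^{-1}e\to\alpha,\qquad e^\top D_v^{-1}v\to\theta\sqrt{2/\pi}$$

in probability. Since $4\sqrt{2/\pi}>3$ and $L_0\ge1/\alpha$,

$$\|D_v^{-1/2}A_{t_*}D_v^{-1/2}\|\le f^\top D_v^{-1}f+\frac{4b^2}\delta+o_P(1)\le1-\frac{2b\theta}{\sqrt\alpha}+\frac{8b^2}\delta+o_P(1).$$

Fix $b$ so small that the constant on the right is below one.

Freeze the price until $t_*$ as soon as the spot trace would exceed $N\sigma^2$ or $\min_D\|D^{-1/2}A_tD^{-1/2}\|$ reaches one. The minimum is over diagonal matrices with diagonal entries in $\{\delta,\delta'\}$. Freezing has probability tending to zero, and the accumulated matrix $A$ always satisfies $A\preceq D$ for some such $D$.

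Choose $D=D_v$ when $A\preceq D_v$, and otherwise choose the first valid $D$ in a fixed order. On $[t_*,1]$, use spot covariance $(D-A)/(1-t_*)$. Its diagonal entries are at most $\sigma^2$ for large $n$, and $\Sigma_{ICV}=D$. So the model belongs to $\mathcal D_n$.

By bounded convergence, $EL^*\to1/\alpha$. Proposition 2(c) gives

$$\liminf V_n(\mathcal D_n)\ge\alpha L_0=1+b\theta/\sqrt\alpha>1.$$

If $p\ge n$, then $N\log p/p\le N\log n/n$ for large $n$. The right side tends to $c/(2\sigma^2)$ without noise and to zero with noise. Take $c$ small enough that the entrywise bound in Proposition 2(a) is eventually below $\sigma^2$, and add any violation of that bound to the freezing rule. The rest of the argument is unchanged. □
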